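# A Kraft Threshold for the Decidability of Team DFA Games with Growing Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Team DFA Game when the two teammates exchange messages in the middle of each round and the message lengths may grow with time. For every fixed policy whose lengths are nondecreasing and computable in time polynomial in the round number, we determine whether the game is decidable. The threshold is a Kraft inequality rather than a rate. In particular, for rational $\varepsilon>0$ and large $C$, the game is undecidable when each player sends $\max\{0,\,t-\lceil(1+\varepsilon)\log_2t\rceil-C\}$ bits in round $t$, although a player has been shown only $t$ private bits by then. With $\varepsilon=0$ it is in P for every $C$. The same decidability threshold holds for the Team Formula Game. The efficiency assumption is needed: a decidable policy, computable in exponential space, can lie between two undecidable policies that differ by at most one bit per round.

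## 1 Introduction

Whether a team of partially informed players can force a win is undecidable, even for games with finitely many states [16, 17, 10]. The Team DFA Game is a minimal example, introduced to carry this result over to video games [8]. Coulombe and Lynch [9] asked how much conversation between teammates its undecidability can withstand. They showed that it survives every eventually periodic schedule averaging less than one bit per round in each direction, whereas one bit in the middle of every round makes the game decidable. They left open what happens for schedules that no finite automaton generates.

In this paper we raise the bandwidth at which undecidability is known from less than one bit per round to $t-(1+\varepsilon)\log t-O(1)$ bits in round $t$, after a constant number of silent opening rounds. Over $t$ rounds a player is then shown $t$ private bits and may transmit about $t^2/2$. For nondecreasing, efficiently computable schedules this is essentially the limit, and we locate the boundary exactly.

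The approach of [9] is to *clog* the channel by making the players relay bits that the automaton has stored. This cannot fill a growing channel. The automaton does not see the messages, cannot count their length, and reads only one move from each player per round. Instead, we reserve every message but one for announcing a single special history, so that all remaining histories must share the last message. The players themselves compute which histories are special, and the automaton checks their computation by cross-examination. The clogging of earlier rounds makes this check sound, and the check in turn clogs the next round.

The closest related work outside [9] is in distributed synthesis. Cross-examining two isolated players about a computation goes back to Peterson and Reif [16] and Pnueli and Rosner [17], and hierarchical information is the standard source of decidability [16, 12, 4]. Gastin, Sznajder and Zeitoun [13] showed that requirements on external outputs can tie up internal links, so that synthesis can be undecidable even in a network able to route the inputs to each output. Their links have fixed finite alphabets. At the other extreme, the models of [1, 2, 5] let a delivered message carry the sender's whole history. Our schedules lie between these two regimes, and we know of no earlier classification there.

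**Paper Organization.** Section 1.2 defines the model and states the classification. Section 2 shows how to clog one round. Section 3 proves the undecidability theorem. Section 4 gives the matching algorithms and shows that efficiency is needed. Section 5 treats Team Formula Games.

### 1.1 Team DFA Game

**Definition 1** ([8]). An instance of the Team DFA Game is a DFA $D$ over $\{0,1\}$ with states $Q$, start state $q_0$, and disjoint sets of final states $F_\exists,F_\forall$. The team $\{\exists_0,\exists_1\}$ plays against $\forall$ in rounds $t=1,2,\dots$, each with three steps.

1. $\forall$ chooses bits $b_0,b_1$, and $\exists_i$ is shown only $b_i$.
2. Each $\exists_i$ chooses a bit $m_i$, its *move*, which its teammate does not see.
3. $D$ reads $b_0b_1m_0m_1$.

The game ends when $D$ is in a final state between rounds. The team wins if that state is in $F_\exists$. An infinite play is not a win for the team.

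We ask whether the team has a deterministic strategy that wins against every sequence of choices of $\forall$. It is convenient to let a finished game continue formally with its state frozen.

### 1.2 Communication Model

We use the mid-round exchanges of [9] without requiring periodicity. There are no end-of-round exchanges. Logarithms are base 2.

**Definition 2.** A *bandwidth* is a function $c:\{1,2,\dots\}\to\{0,1,2,\dots\}$. It is *efficient* if $c(t)$ is computable in time polynomial in $t$. A *policy* is a pair of bandwidths $(c_0,c_1)$. In the Team DFA Game with Communication (TDGC), the teammates exchange messages simultaneously between steps 1 and 2 of round $t$, with $\exists_i$ sending $c_i(t)$ bits. The policy is fixed, and the input is $D$.

**Definition 3.** Let $c$ be nondecreasing, and let $t_j$ be the first round in which $c\ge j$. For each integer $0\le n\le\sup c$, put
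$$K_n=\sum_{j=1}^n2^{-(t_j-j)}.$$
We say that $c$ *saturates* if $K_n\ge1$ for some $n$.

Thus $c$ fails to saturate exactly when every initial segment of the delays $t_j-j$ satisfies Kraft's inequality strictly. One bit in every round saturates, since $t_1=1$.

**Theorem 1.** *Let $c_0,c_1$ be efficient and nondecreasing. If neither saturates, then TDGC under $(c_0,c_1)$ is undecidable, and in fact RE-complete. If at least one saturates, it is decidable. If both saturate, it is in P.*

This follows from Theorem 2, Lemma 2 and Theorem 3 below.

**Corollary 1.** *Let both players have bandwidth $c$.*

1. *If $c(t)=\max\{0,t-\lceil(1+\varepsilon)\log t\rceil-C\}$, with $\varepsilon>0$ rational and $C$ a sufficiently large integer, then TDGC is undecidable.*
2. *If $c(t)=\max\{0,t-\lceil\log t\rceil-C\}$, with $C$ any integer, then TDGC is in P.*
3. *If $c(t)=\lfloor\lambda t\rfloor$, with $\lambda>0$ rational, then TDGC is undecidable for $\lambda\le1/2$ and in P for $\lambda>1/2$.*

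*Proof.* These bandwidths are efficient and nondecreasing, in the first case because $C$ is large. Since $2^{c(t)}-1=\sum_{j:\,t_j\le t}2^{j-1}$, we have
$$\sup_nK_n=\sum_{t\ge1}(2^{c(t)}-1)2^{-t}.$$
In case 1 this sum is at most $2^{-C}\sum_tt^{-1-\varepsilon}<1$. In case 2 it diverges. In case 3 we have $t_j=\lceil j/\lambda\rceil$. If $\lambda\le1/2$, then $t_j\ge2j$, so $K_n\le1-2^{-n}$. If $\lambda>1/2$, then $t_j\le2j$ for all $j$, with strict inequality for some $j$, so $\sup_nK_n>1$. ∎

## 2 Clogging a Single Round

Fix a team strategy. The *history* of a player in round $t$ is the word $x=x[1]\cdots x[t]$ of bits it has been shown by $\forall$. The *transcript* is the list of all messages sent. A player's message in round $t$ depends only on its history and the transcript of earlier rounds. Its move depends also on the message just received.

As in communication complexity [14], the pairs of histories producing a given transcript form a rectangle $X_0\times X_1$. In the next round, the messages of $\exists_i$ partition its *candidates* $X_i\{0,1\}$ into classes. The new rectangle is the product of the two announced classes.

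**Lemma 1.** *Suppose all pairs in $L^0\times L^1$ produce the same transcript in rounds $1,\dots,t-1$. Let $E\subseteq L^i\{0,1\}$ have size $2^{c_i(t)}-1$. Suppose that for every $x\in E$ and every other $x'\in L^i\{0,1\}$, there is a history $y\in L^{1-i}\{0,1\}$ on which $\exists_{1-i}$ moves differently in round $t$ when its teammate holds $x$ and when it holds $x'$. Then $\exists_i$ sends the same round-$t$ message on all histories in $L^i\{0,1\}\setminus E$.*

*Proof.* For fixed $y$, the move of $\exists_{1-i}$ is a function of the message it receives. So each $x\in E$ has a message that no other word of $L^i\{0,1\}$ uses. Only one message remains. ∎

We call the words of $E$ *exits* and the other candidates *live*. On live histories the round conveys nothing new. If we do this in every round, the number of live histories of a player with bandwidth $c$ is its *reserve*
$$u(0)=1,\qquad u(t)=2u(t-1)-(2^{c(t)}-1).$$
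Solving the recurrence gives
$$u(t)=2^t\Big(1-\sum_{s\le t}(2^{c(s)}-1)2^{-s}\Big).\tag{1}$$
Relaying stored bits would divide the number of live histories by $2^{c(t)}$. Exits only subtract $2^{c(t)}-1$ from it, which is why such large bandwidths can be absorbed.

## 3 Undecidability of Growing Communication Games

The main theorem of this section does not need monotonicity.

**Definition 4.** A bandwidth has a *large reserve* if $u(t)>t$ for all $t\ge1$, and $u(t)/t^a\to\infty$ for every $a$.

**Theorem 2.** *If $c_0$ and $c_1$ are efficient and have large reserves, then TDGC under $(c_0,c_1)$ is RE-complete.*

By (1), the reserve is large whenever $\sum_t(2^{c(t)}-1)2^{-t}<1/2$.

### 3.1 Properties of Reserves and Dense Sequences

**Lemma 2.** *A nondecreasing bandwidth that does not saturate has a large reserve.*

*Proof.* For any nondecreasing $c$, substituting $2^{c(s)}-1=\sum_{j:\,t_j\le s}2^{j-1}$ into (1) gives
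$$u(t)=2^{c(t)}-1+2^t\,(1-K_{c(t)}).\tag{2}$$
Let $n=c(t)$. Since $K_n<1$, we have $n<t$. Also, $K_n$ is a sum of $n$ powers of two, so its binary expansion has at most $n$ ones. Hence $K_n\le1-2^{-n}$, and
$$u(t)\ge2^n+2^{t-n}-1\ge\max\{t+1,\,2^{t/2}\}.\qquad∎$$

The number of exits must be exact, since even one spare message could carry information. We obtain exact counts from a variant of Brown's criterion for complete sequences [6]. For an integer $g\ge1$, call a sequence $n_1,\dots,n_m$ of nonnegative integers *$g$-dense* if $n_p\le g+\sum_{p'<p}n_{p'}$ for every $p$.

**Lemma 3.** *Given a $g$-dense sequence and an integer $0\le v\le2\sum_pn_p$, one can find in polynomial time an index $0\le r\le m$ and a set $J\subseteq\{1,\dots,r\}$ with*
$$v\le\sum_{p\le r}n_p+\sum_{p\in J}n_p<v+g.$$

*Proof.* Write $\sigma_p=n_1+\dots+n_p$, and take the least $r$ with $2\sigma_r\ge v$. The case $r=0$ is immediate. Otherwise $\sigma_r\le2\sigma_{r-1}+g<v+g$.

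Start with $J=\{1,\dots,r\}$. For $p=r,\dots,1$, remove $p$ from $J$ if the total stays at least $v$. We claim that the excess of the total over $v$ is less than $\sigma_p+g$ just before $p$ is considered. Initially the excess is $2\sigma_r-v<\sigma_r+g$. If $p$ is removed, it falls below $\sigma_{p-1}+g$. If $p$ is not removed, it is already less than $n_p\le\sigma_{p-1}+g$. At the end it is therefore less than $g$. ∎

### 3.2 Construction Outline

Given a Turing machine $M$, we build a DFA on which the team has a forced win exactly when $M$ halts on empty input.

Histories with few ones are set aside and never become exits. Section 3.3 chooses the exits among the other histories, so that those of round $t$ are described by a table of $O(t)$ bits. In Section 3.4, a history with few ones names a cell in the computation of this table. Its holder must spell out the contents of the cell just before round $t$.

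The rules in Section 3.5 compare the cells reported by the two players. They also make the holder of a table entry answer a question about its teammate's history, which provides the hypothesis of Lemma 1. The team may end the game only at an exit or after $M$ has halted.

### 3.3 Choosing the Exits

Fix integers $h,N\ge1$. A word is *sparse* if it has at most $h$ ones, none of them in its first $N$ positions. Prefixes of sparse words are sparse. The number $w_t$ of sparse words of length $t$ is nondecreasing, equals $1$ for $t\le N$, and is at most $t^h$ for $t\ge1$.

The *parent* of a word $x$ of length $t$ is its prefix of length $t-1$. If the parent is not sparse, let $p$ be the position of the parent's last 1. We call $p$ the *landmark* of $x$, and $(x[1],p,x[t])$ its *type*. If the parent is sparse, then $x$ has no type, and its landmark is $1$ by convention.

Sets of types $S_1,S_2,\dots$ determine exits and live words by $L_0=\{\text{empty word}\}$ and
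$$E_t=\{x\in L_{t-1}\{0,1\}: x\text{ has a type in }S_t\},\qquad L_t=L_{t-1}\{0,1\}\setminus E_t.$$
Every sparse word is live, and every exit contains a 1.

**Lemma 4.** *Let $c$ be efficient with a large reserve. There is a constant $\kappa$, depending only on $c$, such that for every $h$ and all sufficiently large $N$ there are sets $S_t$ with the following properties.*

1. *$|E_t|=2^{c(t)}-1$ for all $t$.*
2. *$L_t$ contains at least $t$ non-sparse words.*
3. *$S_t$ is computable in time $O(t^\kappa)$, where the hidden constant may depend on $h$ and $N$.*

*Proof.* Property 1 amounts to $|L_t|=u(t)$ for all $t$. For $\alpha\in\{0,1\}$, let $n^\alpha_p$ count the non-sparse words in the current set $L_t$ that begin with $\alpha$ and have their last 1 at position $p$. Put $z_t=\sum_pn^1_p$. We maintain that $n^1$ is $1$-dense and $n^0$ is $w_t$-dense.

Since $u(1)>1$, we have $c(1)=0$. Take $S_1=\emptyset$. Then $z_1=1$ and the invariant holds.

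*The step.* In round $t\ge2$, all $2w_{t-1}$ children of sparse words stay live. So we must keep exactly $v=u(t)-2w_{t-1}$ children of non-sparse words. Since $u(t)\le2u(t-1)$,
$$v\le2\sum_pn^0_p+2z_{t-1}.$$
Apply Lemma 3 to $n^0$ with $g=w_{t-1}$ and target $\max\{0,v-2z_{t-1}\}$. Let $v'$ be the total obtained, and set $z_t=v-v'$. Then
$$\min\{u(t)-2w_{t-1},\,2z_{t-1}\}-w_{t-1}+1\ \le\ z_t\ \le\ 2z_{t-1}.\tag{3}$$
We check below that $z_t>0$. Lemma 3, applied to $n^1$ with $g=1$, then attains the target $z_t$ exactly.

Let $(r_\alpha,J_\alpha)$ be the pair found for $n^\alpha$. Put in $S_t$ the types $(\alpha,p,0)$ with $r_\alpha<p<t$ and the types $(\alpha,p,1)$ with $p<t$ and $p\notin J_\alpha$. This keeps exactly $v'+z_t=v$ children of non-sparse words.

The new sequence $n^\alpha$ agrees with the old one up to position $r_\alpha$ and is then zero up to position $t-1$. Its entry at $t$ is $\sum_{p\in J_\alpha}n^\alpha_p$, plus, when $\alpha=0$, the number of non-sparse children of sparse words. That number is $2w_{t-1}-w_t\le w_t$. So both density conditions persist.

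*Positivity.* For $2\le t\le N$, (3) gives $z_t\ge\min\{u(t)-2,2z_{t-1}\}\ge1$. Unrolling this bound,
$$z_N\ge\min\Big\{2^{N/2},\ \min_{N/2<s\le N}(u(s)-2)\Big\},$$
which grows faster than any polynomial in $N$. Take $N$ so large that $z_N\ge2N^h$, and that all $t>N$ satisfy $u(t)\ge5t^h$ and $4(t-1)^h\ge3t^h$. By induction, (3) gives $z_t\ge3t^h-t^h=2t^h$ for $t>N$.

*The remaining properties.* The number of non-sparse live words is $u(t)-w_t$. This is $u(t)-1\ge t$ for $t\le N$, and at least $4t^h$ afterwards. Computing $S_t$ takes $t$ steps of the above procedure. Each step evaluates $c$ and $h+1$ binomial coefficients, and performs $O(t)$ arithmetic operations on $O(t)$-bit integers. The exponent of the running time is thus independent of $h$ and $N$. ∎

### 3.4 Queries

Write $S^i_t,E^i_t,L^i_t$ for the sets that Lemma 4 gives for $c_i$. Let $A$ be a deterministic one-tape machine that, on input $1^t$, halts with a symbol in each tape cell $p\le t$ recording nine bits:

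- for each $i,\alpha,\beta\in\{0,1\}$, whether $(\alpha,p,\beta)\in S^i_t$;
- whether $M$ halts within $t$ steps.

Any other tape symbol is read as nine zeros. By Lemma 4, $A$ can be made to run in at most $C_Mt^{k-1}$ steps, where $k\ge2$ depends only on the policy. We may therefore fix $k$ first, then set
$$d=2k+1,\qquad h=2d+1,$$
and then choose one $N$ that suits both bandwidths. Now $A$ and $C_M$ are computable from $M$.

For $t>C_M$, the computation on $1^t$ fits in a $t^k\times t^k$ tableau. Its rows are the successive configurations, with the halting one repeated. The *window* of a cell is the triple of symbols in that cell and its two horizontal neighbors, with $\#$ for a neighbor outside the tableau. Each symbol below the first row is determined by the window above it. Encode windows by $B$ bits.

As in the proof of Fagin's theorem [11], we index rows and columns by $\{1,\dots,t\}^k$ in lexicographic order. Column $p\le t$ is then $(1,\dots,1,p)$. Put
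$$R=N+B+3d+1,\qquad T=\max\{C_M,\ N+2d(R+1)+B+1\}.$$

**Definition 5.** A word of length $t>T$ is a *query* if it has exactly $h$ ones, placed as follows. The last is at position $t-B-1$. The others, called *markers*, are at positions
$$N+2d\,s_\ell+\ell\qquad(\ell=1,\dots,2d)$$
for integers $s_\ell\ge0$. We require that $s_{d+1},\dots,s_{2d}\le R$, and that the numbers $a_\ell=2d\,s_\ell+s_{d+\ell}$, for $\ell\le d$, lie in $\{1,\dots,t\}$.

The query *names* row $(a_1,\dots,a_k)$, column $(a_{k+1},\dots,a_{2k})$ and *index* $a_d$. If a player's history is a query, its *label* is the sequence of that player's moves in rounds $t-B,\dots,t-1$.

The markers have distinct residues modulo $2d$, so a query determines what it names. Queries are sparse, and hence live.

**Lemma 5.** *For $t>T$, every tuple in $\{1,\dots,t\}^d$ is named by a query of length $t$.*

*Proof.* Given $a_\ell$, take the least $s_\ell\ge0$ with $a_\ell-2ds_\ell\le R$, and let $s_{d+\ell}$ be this difference. It is positive, because $a_\ell\ge1$ and $R>2d$. If $s_\ell>0$, minimality gives $2ds_\ell<t-R+2d$, so marker $\ell$ lies before position $N+t-R+3d=t-B-1$. Every other marker is at a position at most $N+2d(R+1)<t-B-1$. ∎

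### 3.5 Rules of the Automaton

The following rules apply in round $t$ for both values of $i$. We write $x$ for the history of $\exists_i$ and $y$ for that of $\exists_{1-i}$.

**Opening phase ($t\le T$).** Using Lemma 4, fix $t$ distinct non-sparse words of $L^{1-i}_t$, and number them $1,\dots,t$.

- **(R0)** If $y$ is the $j$th of these words, then $\exists_{1-i}$ must play 1 exactly when $x\in E^i_t$ and $x[j]=1$.

A violation sends the automaton to $F_\forall$. Otherwise it enters $F_\exists$ if either player's history is an exit.

**Main phase ($t>T$).** The first two rules check the tableau.

- **(R1)** If $y$ is a query, its label must encode a triple of symbols with $\#$ in exactly the places outside the tableau. If $y$ names the first row, the label must be the true window of the named cell.
- **(R2)** Suppose $x$ names cell $(\rho,\gamma)$ and $y$ names cell $(\rho+1,\gamma')$, where $|\gamma-\gamma'|\le1$. Then the entry for column $\gamma$ in the label of $y$ must be the symbol determined by the label of $x$.

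An *output query* is one that names the last row and a column $p\le t$. Such a query $y$ *selects* $x$ if $x$ has a type $(\alpha,p,\beta)$ with this $p$, and the middle symbol of the label of $y$ says that this type is in $S^i_t$.

- **(R3)** If $y$ is an output query with index $j$, then $\exists_{1-i}$ must play 1 exactly when $y$ selects $x$ and $x[j]=1$.

A history is *busy* if it is sparse, has exactly $h$ ones, and has between $1$ and $B+1$ zeros after its last 1. A player *claims* the win by playing 1 in a main-phase round in which its history is not busy.

- **(R4)** Suppose $\exists_i$ claims, and $y$ is an output query whose column is the landmark of $x$. Then either $y$ must select $x$, or the middle symbol of its label must say that $M$ has halted.

A violation sends the automaton to $F_\forall$. Otherwise it enters $F_\exists$ if either player claims.

**Lemma 6.** *A DFA implementing these rules is computable from $M$.*

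*Proof.* View the first $t$ rounds of a play as a word over $\{0,1\}^4$. By the Büchi–Elgot–Trakhtenbrot theorem [7], a property of such words defined in monadic second-order logic can be converted effectively into a DFA. So it suffices to define "a rule is violated in the last round" and "the condition for entering $F_\exists$ holds in the last round."

The opening phase involves only finitely many words. In the main phase, each marker is identified by its residue modulo $2d$. The number $a_\ell$, viewed as a position, is the position of marker $\ell$ shifted by $s_{d+\ell}-N-\ell$. This shift has finitely many possible values and is read from a bounded prefix. So being a query is definable, as are the positions $a_1,\dots,a_d$.

Equality and lexicographic succession of tuples of positions are first-order definable. So are the last row, the columns $(1,\dots,1,p)$, and therefore the windows of the first row. The same holds for sparseness, busyness, the type and landmark of $x$, and the bit $x[a_d]$. Labels are read from the last $B+1$ letters. The rules are built from these conditions.

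The required DFA runs the two resulting automata in parallel, reading each letter as four bits. ∎

### 3.6 Proof of Undecidability

*Proof of Theorem 2.* By König's lemma, a winning strategy wins within a bounded number of rounds. Searching over all finite horizons shows that the problem is in RE. For hardness, we use the DFA of Lemma 6.

**If $M$ halts, the team wins.** Number the words of $E^i_t$ from $1$ to $2^{c_i(t)}-1$. Player $\exists_i$ sends the number of its history if that history is an exit, and sends $0$ otherwise. It moves as follows.

- A busy history extends by zeros to at most one query. If there is one, the player spells out the true window of the named cell during the label rounds.
- When (R0) or (R3) asks for an answer, it plays 0 if it received message $0$. Otherwise the message identifies its teammate's history, and it computes the required answer.
- On a non-busy history in the main phase, it claims exactly when that history is an exit or $M$ halts within $t$ steps.
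- In all other cases it plays 0.

These instructions do not conflict. The words used in (R0) are not busy, and the answer in (R3) comes in the last busy round, after the label.

Exits are never busy, so the game ends no later than the first exit. Hence in every round actually played, each history lies in its set $L^i_{t-1}\{0,1\}$. For such a history $x$, a truthfully labeled output query selects $x$ exactly when $x$ is an exit and the query's column is the landmark of $x$. It follows that (R0), (R3) and (R4) hold. Rules (R1) and (R2) hold because the labels are true.

Finally, a player is busy in at most $B+1$ rounds of any play. So once $t$ exceeds both $T$ and the halting time of $M$, a claim follows within $B+2$ rounds.

**If $M$ does not halt, the team has no forced win.** Suppose it has a winning strategy. Then no rule is violated in any round that is actually played. We prove the following by induction on $t$.

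> $(\ast_t)$ All pairs in $L^0_t\times L^1_t$ produce the same transcript through round $t$, and on none of them has the game ended.

This is trivial for $t=0$. Assume $(\ast_{t-1})$. Round $t$ is then played on every pair in $L^0_{t-1}\{0,1\}\times L^1_{t-1}\{0,1\}$, so the rules hold on all these pairs.

*Step 1: if $t>T$, all labels are true.* A label consists of moves made before round $t$. By $(\ast_{t-1})$, on these pairs it depends only on the player and its own query. Rule (R1) makes the labels of the first row true for both players.

Suppose this holds for row $\rho$, and let $y$ name $(\rho+1,\gamma')$. For each column $\gamma$ with $|\gamma-\gamma'|\le1$, pair $y$ with a query of the teammate naming $(\rho,\gamma)$, which exists by Lemma 5. Rule (R2) forces the entry for column $\gamma$ to be true. Rule (R1) handles entries outside the tableau. So all labels are true, by induction on the row.

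*Step 2: round $t$ is clogged.* Let $x\in E^i_t$, and let $x'\ne x$ be in $L^i_{t-1}\{0,1\}$. We choose histories $y_1,\dots,y_t\in L^{1-i}_t$. If $t\le T$, take the words in (R0). If $t>T$, let $y_j$ be an output query with index $j$ whose column is the landmark of $x$.

Against $x$, the answers required on $y_1,\dots,y_t$ spell the word $x$. Against $x'$, they spell either $x'$ or $0^t$. Both differ from $x$, since an exit contains a 1. So some $y_j$ distinguishes $x$ from $x'$. By Lemma 1, all histories in $L^i_t$ send the same message in round $t$. This holds for both $i$, which proves the first half of $(\ast_t)$.

*Step 3: the game does not end on a live pair.* For $t\le T$ this holds because neither history is an exit. Let $t>T$, and suppose $\exists_i$ claims on a live pair in which it holds $x$. By Step 2 it makes the same move against every $y\in L^{1-i}_t$. Take for $y$ an output query whose column is the landmark of $x$. Its label is true, so it does not select the live word $x$ and does not say that $M$ has halted. This violates (R4), a contradiction.

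Thus $(\ast_t)$ holds for all $t$. The word $0^t$ is live for both players, so the game never ends if $\forall$ always plays zeros. The strategy is therefore not winning. ∎

## 4 Decidability

We now show that Section 3 is tight for efficient nondecreasing policies. The reason is that exits are already the most wasteful way to use a message.

**Lemma 6 of Section 3 and the construction play no role here;** we use only the rectangles of Section 2.

**Lemma 7.** *Let $c_0,c_1$ be nondecreasing. There is a constant $U$ such that every team strategy can be replaced by one that makes the same moves, and whose rectangles satisfy $|X_i|\le U$ for each $i$ such that $c_i$ saturates.*

*Proof.* Round by round, refine the partition of each player's candidates until it has $\min\{2|X_i|,2^{c_i(t)}\}$ nonempty classes, and let the player announce its refined class. The partitions depend only on the transcript. So the teammate can recover the original message, and both players can make their original moves. The largest class has at most $\max\{1,2|X_i|-2^{c_i(t)}+1\}$ elements. Dropping the subscript $i$, we get $|X|\le\bar u(t)$ after round $t$, where
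$$\bar u(0)=1,\qquad\bar u(t)=\max\{1,\ 2\bar u(t-1)-(2^{c(t)}-1)\}.$$

Suppose $c$ saturates. By (2), there is a first round $s$ with $u(s)\le2^{c(s)}-1$. Before round $s$ the reserve is positive, so $\bar u=u$ there. Also $c(s)\ge1$, since otherwise $u(s)=2u(s-1)>0$. Hence $\bar u(s)\le2^{c(s)}-1$. For $t>s$, if $\bar u(t-1)\le\bar u(s)$, then monotonicity gives
$$2\bar u(t-1)-(2^{c(t)}-1)\le2\bar u(s)-(2^{c(s)}-1)\le\bar u(s).$$
So $\bar u$ is bounded. ∎

The algorithm uses the familiar device of a coordinator who sees only the common information [3, 15].

**Theorem 3.** *Let $c_0,c_1$ be computable and nondecreasing. TDGC is decidable if at least one of them saturates, and is in P if both do.*

*Proof.* Suppose $c_0$ saturates. We define a perfect-information game on matrices over $Q$ with at most $U$ rows, starting from the $1\times1$ matrix $(q_0)$. Round $t$ has four steps.

1. Each row and each column is replaced by two copies, one for each value of the new bit.
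2. The coordinator partitions the rows into at most $2^{c_0(t)}$ classes of size at most $U$, and the columns into at most $2^{c_1(t)}$ classes. It loses if it cannot.
3. The opponent keeps one row class and one column class.
4. The coordinator assigns a move to each remaining row and column, and every entry advances by one round of $D$.

The coordinator wins when all entries lie in $F_\exists$.

A winning team strategy gives a winning coordinator strategy, by Lemma 7 and König's lemma. Conversely, the team can implement a coordinator strategy by announcing classes as messages. So the two games have the same winner.

Suppose every column of a matrix $H'$ also occurs in $H$. A strategy from $H$ can be copied from $H'$ by treating each column like a matching column of $H$, and the relation between the two matrices persists. So deleting duplicate columns after each round does not change the winner. At most $|Q|^U$ columns then remain.

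Now only the values $\min\{2^{c_i(t)},\,2\max(U,|Q|^U)\}$ matter. They are constant from some round $t^*$ on, and $t^*$ is computable. Indeed, if $c_i$ is bounded, the round of its last increase is a constant of the fixed policy, and otherwise we search until $c_i$ is large enough. Counting rounds only up to $t^*$ leaves a finite reachability game, which we solve by backward induction.

If both bandwidths saturate, we bound the column classes by $U$ as well. Then $t^*$ is a constant, there are $O(|Q|^{U^2})$ matrices, and each position offers a constant number of choices. The algorithm runs in polynomial time. ∎

This completes the proof of Theorem 1. The construction in Section 3 needs the players to compute the exact bandwidth in time. We show next that some assumption of this kind is unavoidable.

**Theorem 4.** *Let $f$ be an efficient, nondecreasing, unbounded bandwidth. There is a nondecreasing bandwidth $c$, computable in space $2^{O(t)}$, such that $f(t)-1\le c(t)\le f(t)$ for all $t$ and TDGC under $(c,c)$ is decidable.*

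*Proof.* List all instances $D_1,D_2,\dots$ in order of size. Let $c=f$ up to and including the first round in which $f\ge2$. We extend $c$ in stages, and stage $n$ settles the winner on $D_n$.

At the start of stage $n$, let $\ell\ge2$ be the last value of $c$ defined so far. Keep $c=\ell$ as long as $f=\ell$. In the first new round $s$ with $f(s)>\ell$, put $c(s)=f(s)-1$. On rounds $s+1,\dots,2s$ we will use either the *low* extension $c=f-1$ or the *high* extension $c=f$. Both keep $c$ nondecreasing.

Let $G$ be the set of states of $D_n$ from which a single player, seeing everything and choosing both moves, can force a win. Test by exhaustive search whether, under the low extension, the team can guarantee that the state after round $2s$ lies in $G$.

*If it cannot,* adopt the low extension. A winning strategy never leaves $G$, so the team has no forced win, however $c$ continues.

*If it can,* adopt the high extension. The team simulates the strategy found by the test, and uses the extra bit to refine its partitions. Suppose a side of the current rectangle has size $v$. The simulated message divides its $2v$ candidates into at most $m=2^{f(t)-1}\ge4$ classes. Cut each class into pieces of size $\lceil2v/m\rceil$ and at most one smaller piece. There are at most $m$ full pieces and at most $m$ smaller ones, so $f(t)$ bits suffice to name a piece. The side thus shrinks to size at most $\lceil v/2\rceil$.

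Each side has size at most $2^s$ after round $s$, so both are singletons after round $2s$. Both players then know the state, which is in $G$. From then on they send each new bit to each other and follow a winning perfect-information strategy. So the team has a forced win under every nondecreasing continuation of $c$.

To decide $D_n$, run the first $n$ stages. For the space bound, note that computing $c(t)$ needs only the tests with $n\le s<t$. A strategy for $2s$ rounds is a table of messages and moves for $2^{O(s)}$ pairs of histories, and its messages may be renumbered to have at most $2s$ bits. Such tables can be enumerated and checked in space $2^{O(s)}$. ∎

For example, take $f(t)=\lfloor t/2\rfloor$. No nondecreasing bandwidth below $f$ saturates. So the game is undecidable when both players have bandwidth $f$, and when both have $\max\{0,f-1\}$, but it is decidable for the bandwidth $c$ between them. In particular, "efficient" in Theorem 1 cannot be weakened to "computable in exponential space."

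## 5 Team Formula Games with Communication

In the Team Formula Game [10], Black and two White players repeatedly assign their own sets of Boolean variables, and fixed formulas determine when a side has won. White player $i$ sees only its own variables $Y_i$ and one variable $h_i$ set by Black. In the version with communication (TFGC) [9], the mid-round exchange takes place after Black's assignments and before White's.

**Theorem 5.** *Let $c_0,c_1$ be efficient and nondecreasing. TFGC under the mid-round policy $(c_0,c_1)$ is decidable if and only if at least one of $c_0,c_1$ saturates.*

*Proof.* Coulombe and Lynch [9, Section 5] convert a DFA into a formula game that simulates it round for round, with $h_i$ carrying $b_i$ and $Y_i$ carrying $m_i$. The conversion does not refer to the policy. So undecidability follows from Theorem 1.

For decidability, we use a subset construction. After a sequence of visible values $(h_0,h_1,Y_0,Y_1)$, an automaton stores the set of full assignments reached by unfinished plays with those visible values. It enters a losing sink if Black wins some play consistent with them. Otherwise the empty set is its winning state.

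White's messages and moves depend only on the sequence of pairs $(h_0,h_1)$. If the stored sets stay nonempty forever along such a sequence, König's lemma gives an infinite play. So a White strategy wins the formula game exactly when it wins the team game on this automaton. That game differs from TDGC only in having larger finite move alphabets, and the proof of Theorem 3 applies unchanged. ∎

## 6 Open Problems

Theorem 1 concerns nondecreasing policies. Theorem 2 covers many others, but a single large message can erase a player's reserve, which may later grow back. A classification of all efficient policies would have to account for how the two players' reserves interact when they are small.

We have allowed only mid-round exchanges. With end-of-round exchanges as well, the players can interact between two consecutive moves, and the counting in Lemma 1 no longer applies directly. What replaces the Kraft sum in that model?

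Finally, the criterion holds for bandwidths computable in time polynomial in $t$, and fails for some computable in space $2^{O(t)}$. It would be interesting to find where between these classes it stops being true.

## References

[1] B. Bérard, B. Bollig, P. Bouyer, M. Függer, N. Sznajder. Synthesis in presence of dynamic links. arXiv:2002.07545.

[2] D. Berwanger, L. Doyen, T. Soullard. Synthesising full-information protocols. arXiv:2307.01063.

[3] D. Berwanger, Ł. Kaiser, B. Puchala. A perfect-information construction for coordination in games. FSTTCS 2011.

[4] D. Berwanger, A. B. Mathew, M. van den Bogaard. Hierarchical information and the synthesis of distributed strategies. arXiv:1506.03883.

[5] B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561.

[6] J. L. Brown, Jr. Note on complete sequences of integers. *American Mathematical Monthly* 68, 1961.

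[7] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 6, 1960.

[8] M. Coulombe, J. Lynch. Cooperating in video games? Impossible! Undecidability of team multiplayer games. FUN 2018.

[9] M. Coulombe, J. Lynch. Characterizing the decidability of finite state automata team games with communication. GandALF 2022. arXiv:2209.10324.

[10] E. D. Demaine, R. A. Hearn. Constraint logic: a uniform framework for modeling computation as games. CCC 2008.

[11] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 1974.

[12] B. Finkbeiner, S. Schewe. Uniform distributed synthesis. LICS 2005.

[13] P. Gastin, N. Sznajder, M. Zeitoun. Distributed synthesis for well-connected architectures. *Formal Methods in System Design* 34, 2009.

[14] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

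[15] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Transactions on Automatic Control* 58, 2013.

[16] G. L. Peterson, J. H. Reif. Multiple-person alternation. FOCS 1979.

[17] A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
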